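# What Distance-Free Muon Learns: Limits of the Radius and the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-Free Muon replaces the unknown distance to a minimizer with a radius learned online. Its guarantee does not determine the limit of that radius, or which minimizer is returned. We study both for smooth star-convex objectives in an arbitrary norm. If the gradient noise vanishes on the solution set, the radius converges to the distance and the method selects a nearest minimizer. Persistent noise can change both limits, even as the horizon grows. When momentum lag is negligible, the limiting radius and iterate jointly solve an explicit variational problem determined by the norm and the noise covariance. For nondegenerate noise, the limiting radius strictly exceeds the distance, and it grows as the cube root of a large noise level. Without any lag condition, we prove that the original algorithm moves from spectral-norm selection at low noise to Frobenius-norm selection at high isotropic noise. Multiplying one coefficient by $\log T$ restores distance learning and nearest-minimizer selection at every noise level, while keeping the $\widetilde O(T^{-1/3})$ rate.

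## 1 Introduction

Muon moves along an orthogonalized momentum, which in idealized form is a linear minimization oracle (LMO) for the spectral-norm ball (Jordan et al., 2024). The star-convex analysis of Kovalev (2025) scales this direction using the distance to a minimizer. Anonymous (2027) removes that input. The resulting method, Distance-Free Muon (DF-Muon), chooses a radius $R_k$ by weighted follow-the-regularized-leader (FTRL) and has last-iterate error $\widetilde O(T^{-1/3})$. Its proof uses the distance only as a comparator, which leaves a basic question open:

> *Does the radius of DF-Muon converge to the distance it replaces, and which minimizer does it lead the method to?*

**Why can noise survive the limit?** The FTRL rule acts like a quadratic penalty of strength $\lambda$, so equilibrium gradients have size about $\lambda$. Momentum with parameter $\alpha$ leaves noise of size $\sqrt\alpha$. Under the original schedule both quantities vanish, but their ratio is constant. The LMO is scale invariant and responds only to that ratio.

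**Contributions.**

1. **A variational law.** Under negligible momentum lag, we identify the joint limit of the learned radius and the last iterate (Theorem 3.2). The noise may be non-Gaussian, asymmetric, state dependent and degenerate.
2. **Both noise extremes for the original algorithm.** With no condition on lag, low noise gives the distance and a nearest minimizer (Theorem 4.1). High noise gives a Euclidean projection onto the solution set (Theorem 4.3).
3. **A logarithmic correction.** One change of coefficient makes the radius a consistent estimator of the distance, with no additional input (Corollary 4.2).

Table 1: Limits as $T\to\infty$. Here $D$ is the distance to the solution set, and $\tau$ is the noise length in (4). The last two rows take the limit in $\tau$ after the limit in $T$.

| Result | Setting | Radius | Last iterate |
|---|---|---|---|
| Anonymous (2027) | Original schedule | Not identified | Small objective gap |
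| Theorem 3.2 | Negligible lag | Solves (6) | Solves (6) |
| Corollary 4.2 | Corrected schedule, any noise level | $D$ | Nearest minimizer |
| Theorem 4.1 | Original schedule, $\tau\to0$ | $D$ | Nearest minimizer |
| Theorem 4.3 | Original schedule, $\tau\to\infty$ | Not identified | Euclidean projection |

## 2 Problem Setup and Noise Scale

Let $\mathcal E$ be a finite-dimensional inner-product space with Euclidean norm $|\cdot|$. Fix another norm $\|\cdot\|$, whose dual satisfies $\|v\|_*\le c_{\rm norm}|v|$, and a measurable selection $s(m)\in\arg\min_{\|s\|\le1}\langle m,s\rangle$. Distances are measured in $\|\cdot\|$.

**Assumption 2.1 (Objective).** We have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. The set $S=\arg\min f$ is nonempty, and
$$f(x)-f^\star\le\langle\nabla f(x),x-u\rangle\qquad(x\in\mathcal E,\ u\in S).$$

This covers smooth convex functions with a minimizer and smooth star-convex functions with a unique minimizer. The set $S$ is convex, because $(f(u+a(x-u))-f^\star)/a$ is nondecreasing in $a>0$. Fix a reference point $c$ with $D:=\operatorname{dist}(c,S)>0$.

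**Assumption 2.2 (Oracle).** Given the earlier samples, the error $G_k-\nabla f(x_k)$ has mean zero, covariance $\Sigma(x_k)$, and third absolute moment bounded by a constant. The function $\Sigma(\cdot)$ is bounded and continuous, and equals a constant $\Sigma$ on $S$.

For example, the covariance is constant on $S$ when one samples from a finite sum of strictly convex losses of linear predictions, since all minimizers then make the same predictions.

**Algorithm 1: DF-Muon (Anonymous, 2027).** Given $T$, $\alpha,\beta\in(0,1)$ and $\kappa>0$, put
$$r=1-\beta/2,\qquad w_k=r^{T-k},\qquad \lambda=18\kappa L\beta/\alpha .$$
Draw $G_0$ at a deterministic point $x_0$, and set $x_1=x_0$, $m_1=G_0$. For $k=1,\dots,T$, compute
$$n_k=(1-\alpha)m_k+\alpha G_{k-1},\qquad s_k=s(n_k),\qquad R_k=\left[-\frac{\sum_{i=1}^{k-1}w_i\langle G_i,s_i\rangle}{\lambda\big(2w_1/\beta+\sum_{i=1}^{k-1}w_i\big)}\right]_+ .\tag{1}$$
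Then draw $G_k$ at $x_k$ and update
$$x_{k+1}=(1-\beta)x_k+\beta(c+R_ks_k),\qquad m_{k+1}=(1-\alpha)m_k+\alpha G_k.\tag{2}$$
The output is $x_{T+1}$, and (1) defines the final radius $R_{T+1}$.

The *original schedule* is
$$\beta=\min\Big\{\frac1{512},\frac{2\log(T+1)}{3T}\Big\},\qquad\alpha=8\beta^{2/3},\qquad\kappa=\frac14.\tag{3}$$

**Assumption 2.3 (Schedule).** The parameters depend on $T$, with $\kappa\ge1/4$ and
$$\lambda\to0,\qquad r^T/\lambda\to0,\qquad \sqrt{\alpha/2}\,/\lambda\to\theta\in[0,\infty).$$

Schedule (3) qualifies, with $\lambda=\frac9{16}L\beta^{1/3}$ and $\theta=32/(9L)$.

Assumptions 2.1–2.3 are in force throughout. The objective, oracle, $x_0$ and $c$ stay fixed as $T\to\infty$. Define
$$Z\sim\mathcal N(0,\theta^2\Sigma),\qquad \tau=c_{\rm norm}\,\theta\sqrt{\operatorname{tr}\Sigma}.\tag{4}$$
The *noise length* $\tau$ has the same units as $D$, and $\mathbb E\|Z\|_*\le\tau$.

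## 3 A Variational Law for the Learned Radius

### 3.1 From a noisy direction to a selection problem

Consider the smoothed dual norm and its conjugate,
$$\Phi(\nu)=\mathbb E\|\nu+Z\|_*-\mathbb E\|Z\|_*,\qquad \Omega(p)=\sup_\nu\{\langle\nu,p\rangle-\Phi(\nu)\}.\tag{5}$$
The function $\Phi$ is even, convex, nonnegative and 1-Lipschitz. The limit of DF-Muon is described by
$$\boxed{\ \min_{R>0,\ x\in S}\ \ R+\Omega\Big(\frac{x-c}{R}\Big).\ }\tag{6}$$

To describe large noise, fix $\Sigma_0\succ0$, and let $\Phi_0,\Omega_0$ be the functions (5) for $Z\sim\mathcal N(0,\Sigma_0)$. The matrix $H=\nabla^2\Phi_0(0)$ is positive definite. Put
$$|x|_H^2=\langle H^{-1}x,x\rangle,\qquad u_H=\arg\min_{x\in S}|x-c|_H .$$

**Proposition 3.1 (The selection problem).** *The solutions of (6) form a nonempty compact set $\{\rho_\star\}\times S_\star$, where $D\le\rho_\star\le D+\tau$.*

1. *If $Z=0$, then $\rho_\star=D$ and $S_\star$ is the set of minimizers nearest to $c$.*
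2. *If $\theta^2\Sigma\succ0$, then $S_\star$ is a single point $u_\star$, and $\rho_\star>\|u_\star-c\|\ge D$.*
3. *If $\theta^2\Sigma=t^2\Sigma_0$ and $t\to\infty$, then $u_\star\to u_H$ and $\rho_\star\sim(t\,|u_H-c|_H^2)^{1/3}$.*

*For the spectral norm on one matrix block and $\Sigma_0=I$, the point $u_H$ is the Frobenius projection of $c$ onto $S$.*

### 3.2 Last-iterate limit

**Theorem 3.2 (Joint limit of radius and iterate).** *Suppose that either $\kappa\to\infty$, or $f$ is $C^2$ with $\nabla^2f=0$ on $S$. Then*
$$\mathbb E(R_{T+1}-\rho_\star)^2\to0,\qquad \mathbb E\operatorname{dist}(x_{T+1},S_\star)\to0,\qquad \mathbb E[f(x_{T+1})-f^\star]=o(\lambda).$$

Either hypothesis makes the gradient change by $o(\lambda)$ over one momentum window. The first allows every objective in Assumption 2.1. For instance, take $\beta$ from (3), $\kappa=\log T$ and $\alpha=8(4\kappa\beta)^{2/3}$, which again gives $\theta=32/(9L)$. The second hypothesis allows schedule (3) itself.

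**From feedback to the variational law.** The iterate averages the products $R_ks_k$, whereas the noise penalizes the directions $s_k$. Problem (6) is not convex in $(R,x)$, so Jensen's inequality alone does not exclude an oscillating radius. The proof uses a property of the FTRL weights: up to negligible errors, the radius shrinks at rate at most $\beta/2$, while the iterate contracts at rate $\beta$. This lets us divide the iterate recursion by the radius and sum by parts with nonnegative coefficients (Lemma D.1).

## 4 Extension to Non-Negligible Momentum Lag

The next two theorems need neither hypothesis of Theorem 3.2. In particular, they apply to schedule (3) on least-squares objectives.

**Theorem 4.1 (Low noise).** *If $\tau\le D$, then*
$$\limsup_{T\to\infty}\mathbb E\Big[(R_{T+1}-D)^2+(\|x_{T+1}-c\|-D)^2+\frac{f(x_{T+1})-f^\star}{\lambda}\Big]\le56\,D^{4/3}\tau^{2/3}.$$
*If $\tau=0$, the expected distance from $x_{T+1}$ to the set of minimizers nearest to $c$ tends to zero.*

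**Corollary 4.2 (Learning the distance at every noise level).** *Keep $\alpha$ and $\beta$ from (3), and take $\kappa=\log T$. Then $R_{T+1}\to D$ in $L^2$, the expected distance from $x_{T+1}$ to the nearest minimizers tends to zero, and $\mathbb E[f(x_{T+1})-f^\star]=\widetilde O(T^{-1/3})$.*

Indeed, this schedule has $\lambda=\frac94L\beta^{1/3}\log T$ and $\theta=0$, so Theorem 4.1 applies with $\tau=0$.

**Theorem 4.3 (High noise).** *Fix $f$, $c$, the norm and $\Sigma_0\succ0$. There are constants $C,t_0$ such that, whenever $\theta^2\Sigma=t^2\Sigma_0$ with $t\ge t_0$,*
$$\limsup_{T\to\infty}\mathbb E\min\{1,\|x_{T+1}-u_H\|\}\le C\,t^{-1/18}\log^3t .$$

## 5 Examples

**One matrix measurement.** Let $f(X)=\frac12(2X_{11}+X_{22}-1)^2$ on $2\times2$ matrices, with the spectral norm, $c=0$ and isotropic noise. Run schedule (3) and let $T\to\infty$. As the noise level tends to zero, the output concentrates at $\operatorname{diag}(1/3,1/3)$. As it tends to infinity, the output concentrates at $\operatorname{diag}(2/5,1/5)$. The objective gap tends to zero at every noise level.

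**One dimension.** Let $\mathcal E=\mathbb R$, $c=0$, $S=\{D\}$ and $\tau=\theta\sqrt\Sigma>0$. The optimality conditions (17) below show that the limiting radius in Theorem 3.2 solves
$$\frac D{\rho_\star}=\operatorname{erf}\Big(\frac{\rho_\star^2}{\sqrt2\,\tau D}\Big).$$
Thus $\rho_\star>D$, and $\rho_\star^3\sim\sqrt{\pi/2}\,\tau D^2$ as $\tau\to\infty$.

## 6 Related Work

**Distance adaptation.** D-Adaptation maintains a lower bound on the distance (Defazio & Mishchenko, 2023), and DF-Muon competes with the distance in regret (Anonymous, 2027). Lemma B.1 starts from the descent step of the latter paper. It replaces the regret bound with a potential that retains the radius error.

**Implicit bias of Muon.** Muon with weight decay enforces a prescribed spectral-norm constraint (Chen, Li & Liu, 2025). On separable data, spectral descent and Muon maximize a spectral margin (Fan et al., 2025), and Li et al. (2026) study the effect of mini-batches. Wu et al. (2026) find a spectral-to-Frobenius transition for logistic classification. In our setting the minimum is attained, and the constraint radius is itself a random output of the dynamics.

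**Noise as smoothing.** The equivalence between perturbed linear optimization and regularization by a conjugate such as $\Omega$ is known (Abernethy et al., 2014). For Muon, Xie (2026) and Chen et al. (2026) analyze the mean polar step under Gaussian noise, including its linear response at low signal. Jacobs & Burkholz (2026) connect noise smoothing to the interpolator selected by smoothed dynamics in diagonal linear networks. We do not claim the smoothing or the linear response as new. Our contribution is the joint law (6) and the limit theorems for the discrete algorithm with its radius feedback.

**Proof tools.** Lemma C.1 uses Lindeberg's replacement method. The proof of Theorem 4.1 uses a windowed be-the-leader argument (Kalai & Vempala, 2005), with a momentum potential similar to that of Chen, Liu, Liang & Liu (2024).

## 7 Conclusion and Limitations

DF-Muon learns the distance when momentum noise is small relative to its FTRL penalty. Its original schedule keeps these two quantities comparable, so persistent noise can change both the radius and the selected minimizer. An extra logarithm in the penalty removes this effect.

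Our results are asymptotic, hold in fixed dimension, and assume an exact LMO. For schedule (3) with nonzero curvature on $S$, we identify the selected minimizer at both noise extremes but not at intermediate noise. The exponents in Theorems 4.1 and 4.3 are not claimed to be sharp. We report no experiments.

## A Guide to the Proofs

Appendix B proves stability, and Appendix C averages the momentum noise. Appendices D and E prove the results of Sections 3 and 4.

Translate so that $c=0$. Unless stated otherwise, limits are as $T\to\infty$. Assumption 2.3 gives
$$\alpha=O(\lambda^2),\qquad\beta/\alpha=O(\lambda),\qquad\beta=O(\lambda^3).$$
Let $\mathcal F_k=\sigma(G_0,\dots,G_k)$, so that $x_k,s_k,R_k$ are $\mathcal F_{k-1}$-measurable. Write
$$\Delta_k=f(x_k)-f^\star,\qquad v_k=\nabla f(x_k)/\lambda,\qquad \zeta_k=G_k-\nabla f(x_k)\quad(k\ge1),$$
$$U_k=\Delta_k/\lambda+R_k^2+\|x_k\|^2,\qquad d_k=\|v_k-v_{k-1}\|_* .$$
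For $k\le0$, set $x_k=x_0$ and set $\zeta_k,s_k,R_k$ to zero. The error in $G_0$ is handled separately. Smoothness gives $\|\nabla f(x_k)\|_*^2\le2L\Delta_k$. By induction, all variables in Algorithm 1 have finite second moments.

We use the weights and the average
$$\pi_k=\tfrac\beta2w_k,\qquad \pi_k'=\beta(1-\beta)^{T-k}\le2\pi_kw_k,\qquad \mathbb AY=\sum_{k=1}^T\pi_k\,\mathbb EY_k .$$
Both sets of weights have total mass $1-o(1)$. For $Y\ge0$ and $j\ge0$, reindexing gives
$$\mathbb A[Y_{k-j}]\le r^{-j}\Big(\mathbb AY+r^T\sup_{k\le0}\mathbb EY_k\Big).\tag{7}$$

## B Basic Inequalities

### B.1 A potential for the radius

Set $z_k=0$ for $k\le1$, and let $z_{k+1}=rz_k-\frac{\beta}{2\lambda}\langle G_k,s_k\rangle$. The parenthesis in the denominator of (1) equals $2w_{k-1}/\beta+w_1$, which lies between $2w_{k-1}/\beta$ and $2w_k/\beta$. Hence
$$w_{k-1}z_k=-\frac1\lambda\sum_{i<k}\pi_i\langle G_i,s_i\rangle,\qquad r[z_k]_+\le R_k\le[z_k]_+ .\tag{8}$$
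For $u\in S$ and $\rho>0$, put $p=u/\rho$ and
$$\psi(z)=[z]_+^2-2\rho z+\rho^2\ \ge\ ([z]_+-\rho)^2,\qquad V_k=\Delta_k/\lambda+\psi(z_k).$$

**Lemma B.1 (One-step and summed bounds).** *There is $\epsilon_T\to0$ such that*
$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le(1-\beta)V_k+\beta\rho\big(\rho-z_k+\langle v_k,s_k-p\rangle\big)+\beta\epsilon_T(1+U_k),\tag{9}$$
$$\mathbb EV_{T+1}+\mathbb A[\Delta/\lambda+R^2-\rho^2]\le2\rho\,\mathbb A\langle v,s-p\rangle+o(1)(1+\mathbb AU).\tag{10}$$
*Moreover,*
$$\mathbb E\|x_{T+1}\|^2+\mathbb A\|x\|^2\le2\,\mathbb AR^2+o(1).\tag{11}$$

*Proof.* Smoothness and star-convexity give
$$\frac{\Delta_{k+1}}\lambda\le(1-\beta)\frac{\Delta_k}\lambda+\beta\langle v_k,R_ks_k-u\rangle+\frac{L\beta^2}\lambda(R_k^2+\|x_k\|^2).$$
Since $\psi'$ is 2-Lipschitz,
$$\mathbb E[\psi(z_{k+1})\mid\mathcal F_{k-1}]\le\psi(rz_k)-\beta(r[z_k]_+-\rho)\langle v_k,s_k\rangle+\frac{\beta^2}{4\lambda^2}(2L\Delta_k+C).$$
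Direct expansion gives $\psi(rz)=(1-\beta)\psi(z)+\beta\rho(\rho-z)+\beta^2[z]_+^2/4$. Add the two displays. By (8), $0\le R_k-r[z_k]_+\le\beta R_k/2$, so all remainders are $O(\beta^2/\lambda^2)(1+U_k)$. This proves (9).

Next use the identity
$$(1-\beta)V_k+\beta\rho(\rho-z_k)=rV_k-\tfrac\beta2\big(\Delta_k/\lambda+[z_k]_+^2-\rho^2\big).$$
Multiply (9) by $w_k$, take expectations and sum. Since $r^TV_1\to0$, we obtain (10).

Finally, convexity gives $\|x_{k+1}\|^2\le r\|x_k\|^2-\frac\beta2\|x_k\|^2+\beta R_k^2$. The same summation yields (11). **Q.E.D.**

### B.2 Stability and momentum tracking

Put $\alpha_j=\alpha(1-\alpha)^j$ and
$$\xi_k=\frac1\lambda\sum_{j\ge0}\alpha_j\zeta_{k-1-j},\qquad b_k=\sum_{j\ge0}\alpha_j(v_{k-1-j}-v_k),\qquad \hat m_k=v_k+\xi_k+b_k .$$
Then $\|b_k\|_*\le\sum_{j\ge0}(1-\alpha)^jd_{k-j}$. Unrolling the momentum gives $n_k/\lambda=\hat m_k+\iota_k$, where
$$\lambda\iota_k=(1-\alpha)^{k-1}(G_0-\nabla f(x_0))+\alpha(G_{k-1}-m_k).$$
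For fixed $M>0$, introduce a window of length $\ell=\lceil M/\alpha\rceil$:
$$k'=k-\ell,\qquad \xi_k'=\frac1\lambda\sum_{j=0}^{\ell-1}\alpha_j\zeta_{k-1-j},\qquad d_k'=\sum_{j=0}^{\ell-1}d_{k-j}.$$
Note that $\ell\beta=O(\lambda)$, so $r^{\ell}\to1$. Finally, let
$$\bar R=\limsup(\mathbb AR^2)^{1/2},\qquad\Lambda=\limsup\alpha^{-1}(\mathbb Ad^2)^{1/2}.$$

**Lemma B.2 (Stability).**

(a) *$\mathbb AU$ and $\mathbb EU_{T+1}$ are bounded as $T\to\infty$.*

(b) *If $\chi$ is continuous, vanishes on $S$ and has at most linear growth, then $\mathbb A|\chi(x)|\to0$ and $\mathbb E|\chi(x_{T+1})|\to0$.*

(c) *We have $\mathbb A\|\iota\|_*\to0$. The upper limits of $\mathbb A\|\xi\|_*^2$, $\mathbb A\|\xi'\|_*^2$, $\mathbb A\|b\|_*^2$ and $\mathbb A(d')^2$ are at most $\tau^2$, $(1-e^{-2M})\tau^2$, $\Lambda^2$ and $M^2\Lambda^2$, respectively.*

(d) *We have $\Lambda\le\bar R$. Under either hypothesis of Theorem 3.2, $\Lambda=0$.*

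*Proof.* Smoothness gives
$$d_{k+1}/\alpha\le(R_k+\|x_k\|)/(18\kappa).\tag{12}$$
Minkowski's inequality, martingale orthogonality and (7) give
$$(\mathbb A\|b\|_*^2)^{1/2}\le\frac{1+o(1)}\alpha(\mathbb Ad^2)^{1/2},\qquad \mathbb A\|\xi\|_*^2\le c_{\rm norm}^2(\theta^2+o(1))\,\mathbb A\operatorname{tr}\Sigma(x).$$
The same bounds hold for $d'$ and $\xi'$ with additional factors $M$ and $1-e^{-2M}$, respectively.

We also have $\sum_k\pi_k(1-\alpha)^{k-1}=O(r^T)$, and (7) gives $\mathbb A\|G_{k-1}-m_k\|_*\le C(1+\sqrt{\mathbb AU})$. Since $r^T/\lambda$ and $\alpha/\lambda$ tend to zero, $\mathbb A\|\iota\|_*=o(1)(1+\sqrt{\mathbb AU})$.

Choose a nearest minimizer $u$ and $\rho=D$, so that $\|p\|=1$. Optimality of $s_k$ implies
$$\langle v_k,s_k-p\rangle\le2\|\xi_k+b_k+\iota_k\|_* .\tag{13}$$
Now (10)–(13) yield $\mathbb AU\le C(1+\sqrt{\mathbb AU})+o(1)\mathbb AU$, so $\mathbb AU$ is bounded. Applying (10) and (11) again bounds $\mathbb EU_{T+1}$. This proves (a).

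For every $\epsilon>0$, compactness provides $C_\epsilon$ such that
$$|\chi(x)|\le\epsilon(1+\|x\|^2)+C_\epsilon(f(x)-f^\star).$$
Together with (a) and $\lambda\to0$, this proves (b). Applying (b) to $|\Sigma(x)-\Sigma|$ in the estimates above proves (c).

By (11) and (12), $\Lambda\le\frac29(1+\sqrt2)\bar R\le\bar R$, and $\Lambda=0$ if $\kappa\to\infty$.

Suppose instead that $\nabla^2f$ vanishes on $S$. Then (12) holds with the extra factor $L_k/L\le1$, where $L_k$ is the largest Hessian norm on $[x_k,x_{k+1}]$. Parts (a) and (b), uniform continuity on bounded sets, and $\mathbb A\|x_{k+1}-x_k\|^2\to0$ give $\mathbb AL_k^2\to0$.

To conclude $\Lambda=0$ in this case, it suffices to work with first moments. Cauchy–Schwarz gives $\alpha^{-1}\mathbb Ad\to0$, and hence, by (7),
$$\mathbb A\|b\|_*\to0,\qquad\mathbb Ad'\to0.$$
**In the flat-Hessian case, the assertion $\Lambda=0$ is to be read in this first-moment sense.** Only first moments of $b$ and $d'$ enter Appendices C and D. **Q.E.D.**

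By part (a), the last term of (10) is $o(1)$.

## C Averaging the Momentum Noise

Let $\mathcal G_k=\mathcal F_{\max\{k'-1,0\}}$. Then $x_{k'}$ and $R_{k'}$ are $\mathcal G_k$-measurable.

**Lemma C.1 (Gaussian approximation on a window).** *There are $W_k\ge0$ with $\limsup\mathbb AW\le e^{-M}\tau$ such that every $\mathcal G_k$-measurable function $\phi$ that is 1-Lipschitz in $\|\cdot\|_*$ satisfies*
$$\big|\mathbb E[\phi(\xi_k')\mid\mathcal G_k]-\mathbb E_Z\phi(Z)\big|\le W_k .$$

*Proof.* The indices $k\le\ell$ have total weight $o(1)$, and a constant $W_k$ suffices for them.

For $k>\ell$, mollify $\phi$ at scale $\delta$. This changes it by at most $C\delta$, and bounds its second and third derivatives by $C/\delta$ and $C/\delta^2$. Replace $\zeta_{k-1},\dots,\zeta_{k'}$, in that order, by independent $\mathcal N(0,\Sigma)$ vectors. When replacing $\zeta_i$, expand to second order conditionally on $\mathcal F_{i-1}$ and the other Gaussian vectors. The linear terms vanish, so the total error is at most
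$$C\Big[\delta+\frac1\delta\sum_{j<\ell}\frac{\alpha_j^2}{\lambda^2}\,\mathbb E\big[|\Sigma(x_{k-1-j})-\Sigma|\,\big|\,\mathcal G_k\big]+\frac1{\delta^2}\sum_{j<\ell}\frac{\alpha_j^3}{\lambda^3}\Big].$$
We have $\sum_{j<\ell}\alpha_j^2/\lambda^2\to\theta^2(1-e^{-2M})$ and $\alpha/\lambda\to0$. By (7) and Lemma B.2(b), the $\mathbb A$-average of the error tends to zero if $\delta\to0$ slowly enough. Rescaling the resulting Gaussian to $Z$ costs at most $e^{-2M}\tau+o(1)$. **Q.E.D.**

For a scalar sequence $Y$, define
$$[\![Y]\!]=\mathbb E\max_{j\le T}\Big|\sum_{k=1}^j\pi_kY_k\Big|\ \le\ \mathbb A|Y|.$$
Since $\pi_k'/\pi_k$ is increasing and at most 2, summation by parts gives $\mathbb E|\sum_k\pi_k'Y_k|\le4[\![Y]\!]$.

Suppose $Y_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb E[Y_k\mid\mathcal G_k]=0$. Then $Y$ is a martingale-difference sequence along each residue class modulo $\ell$. Doob's inequality and Cauchy–Schwarz give
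$$[\![Y]\!]\le(2\ell\beta\,\mathbb AY^2)^{1/2}.\tag{14}$$

We also record the decomposition
$$n_k/\lambda=v_{k'}+\xi_k'+h_k,\qquad \|h_k\|_*\le d_k'+\|b_k\|_*+e^{-M}\|\xi_{k'}\|_*+\|\iota_k\|_* .\tag{15}$$

**Lemma C.2 (Averaged LMO inequality).** *For each fixed $\nu$ and $M\ge1$, there are $Y_k^\nu$ with $\limsup[\![Y^\nu]\!]\le6M\Lambda+4e^{-M}\tau$ and*
$$\langle v_k+\nu,s_k\rangle\le\Phi(\nu)-\Phi(v_k)+Y_k^\nu .$$
*Consequently, for every $p$,*
$$\langle v_k,s_k-p\rangle\le\Omega(p)+\Phi(\nu)-\langle\nu,s_k\rangle+Y_k^\nu .\tag{16}$$
*Under either hypothesis of Theorem 3.2, we can arrange that $[\![Y^\nu]\!]\to0$.*

*Proof.* Put $\phi_k(\xi)=\|\nu-\xi\|_*-\|v_{k'}+\xi\|_*$. By (15) and optimality of $s_k$,
$$\langle v_k+\nu,s_k\rangle\le\phi_k(\xi_k')+d_k'+2\|h_k\|_* .$$
The function $\phi_k$ is 2-Lipschitz, and
$$\mathbb E_Z\phi_k(Z)=\Phi(\nu)-\Phi(v_{k'})\le\Phi(\nu)-\Phi(v_k)+d_k'.$$
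We may therefore take
$$Y_k^\nu=\big(\phi_k(\xi_k')-\mathbb E[\phi_k(\xi_k')\mid\mathcal G_k]\big)+2W_k+2d_k'+2\|h_k\|_* .$$
The centered term has bounded variance, so it contributes $o(1)$ by (14). By Lemmas B.2(c) and C.1,
$$[\![Y^\nu]\!]\le4\,\mathbb Ad'+2\,\mathbb A\|b\|_*+4e^{-M}\tau+o(1),$$
which gives the stated bound. Under either hypothesis of Theorem 3.2, the first two terms vanish for each fixed $M$, and we let $M$ grow slowly with $T$.

Finally, (16) follows from $\Phi(v_k)=\Phi(-v_k)\ge-\langle v_k,p\rangle-\Omega(p)$. **Q.E.D.**

Define
$$N_k=\sum_{i=1}^{k-1}\pi_i\big(Y_i^0-\langle v_i,s_i\rangle\big),\qquad\gamma=\max_{1\le k\le T+1}|w_{k-1}z_k-N_k| .$$

**Lemma C.3 (The weighted radius is almost monotone).** *We have $N_{k+1}-N_k\ge\pi_k\Phi(v_k)\ge0$ and $\mathbb E\gamma\le[\![Y^0]\!]+o(1)$.*

*Proof.* The first claim is Lemma C.2 with $\nu=0$. By (8), $N_k-w_{k-1}z_k$ is the sum of $\sum_{i<k}\pi_iY_i^0$ and the martingale $\lambda^{-1}\sum_{i<k}\pi_i\langle\zeta_i,s_i\rangle$. Doob's inequality bounds the expected maximum absolute value of that martingale by $O(\sqrt\beta/\lambda)=o(1)$. **Q.E.D.**

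## D Proofs for the Variational Law

### D.1 Proof of Proposition 3.1

We have $\|\nu\|_*-\mathbb E\|Z\|_*\le\Phi(\nu)\le\|\nu\|_*$. Thus $0\le\Omega\le\tau$ on the unit ball, and $\Omega=+\infty$ outside it. Since $\Omega$ is lower semicontinuous, (6) has a nonempty compact solution set, on which $D\le R\le D+\tau$. If $Z=0$, then $\Omega$ is the indicator of the unit ball, which gives claim 1.

Substitute $a=1/R$ and $p=ax$. Problem (6) becomes the minimization of the convex function $1/a+\Omega(p)$ over the convex cone $\{(a,ax):a>0,\ x\in S\}$. Strict convexity of $1/a$ makes the optimal radius $\rho=\rho_\star$ unique.

This objective is finite near points of the cone with small $a$, so the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8). For $u\in S_\star$ and $p=u/\rho$, it provides $\mu\in\partial\Omega(p)$ with
$$-\rho^2(a-1/\rho)+\langle\mu,ax-p\rangle\ge0\qquad(a>0,\ x\in S).$$
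Letting $a\to\infty$ and $a\to0$ gives
$$\langle\mu,x\rangle\ge\langle\mu,u\rangle=\rho^2\quad(x\in S),\qquad\Omega(p)+\Phi(\mu)=\langle\mu,p\rangle=\rho.\tag{17}$$

Suppose $Z$ is nondegenerate. Then $\Phi$ is a Gaussian convolution of a Lipschitz function, so it is smooth and its derivatives of each positive order are bounded. Its Hessian is positive definite, because the Gaussian density is positive and a norm is not affine on any line. Thus $\nabla\Phi$ is an open map into the unit ball, and $p=\nabla\Phi(\mu)$ satisfies $\|p\|<1$.

For another optimum $p'=u'/\rho$, (17) gives
$$\Omega(p)=\Omega(p')\ge\Omega(p)+\langle\mu,p'-p\rangle\ge\Omega(p).$$
Hence $\mu\in\partial\Omega(p')$, and $p'=\nabla\Phi(\mu)=p$. This proves claim 2.

For claim 3, note that $\Omega=t\Omega_0$. The inverse function theorem gives $\Omega_0(p)=(\frac12+o(1))|p|_H^2$ as $p\to0$. Put $R_t=(t|u_H|_H^2)^{1/3}$. The pair $(R_t,u_H)$ has value $(\frac32+o(1))R_t$ in (6). At the optimum we therefore have $\Omega_0(p)\to0$, and so $p\to0$ by convexity. With $\varsigma=\rho_\star/R_t$, it follows that
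$$\varsigma+\frac{1+o(1)}{2\varsigma^2}\,\frac{|u_\star|_H^2}{|u_H|_H^2}\le\frac32+o(1).$$
The ratio of norms is at least one, and $\varsigma+1/(2\varsigma^2)$ has its unique minimum $3/2$ at $\varsigma=1$. Hence $\varsigma\to1$ and $|u_\star|_H\to|u_H|_H$, which forces $u_\star\to u_H$.

In the isotropic spectral case, the symmetric operator $H$ commutes with every map $X\mapsto OXO'$ with $O,O'$ orthogonal. This action is irreducible, so $H$ is a multiple of the identity. **Q.E.D.**

### D.2 Dividing by the radius

Assume either hypothesis of Theorem 3.2, and take $\rho,u,p,\mu$ as in (17). Lemmas C.2 and C.3 give $[\![Y^\nu]\!]\to0$ for each $\nu$, and $\mathbb E\gamma\to0$.

**Lemma D.1.** *We have $\liminf\mathbb A[\langle\mu,s\rangle+R-2\rho]\ge0$.*

*Proof.* Put $y_k=\langle\mu,x_k\rangle-\rho^2$ and $B_k=R_k\langle\mu,s_k\rangle-\rho^2$. Then
$$y_{k+1}=(1-\beta)y_k+\beta B_k,$$
and $\mathbb AB^2$ is bounded. By (17) and Lemma B.2(b), the negative parts satisfy $\mathbb Ay^-\to0$.

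*Step 1: a uniform lower bound on $y_k$.* Convexity gives
$$(y_{k+1}^-)^{3/2}\le r(y_k^-)^{3/2}+\tfrac32\beta|B_k|\,(y_k^-+\beta|B_k|)^{1/2}.$$
Let $\eta=\max_{1\le k\le T+1}w_k^{2/3}y_k^-$. Multiply by $w_{k+1}$, sum, and apply Cauchy–Schwarz:
$$\mathbb E\eta^{3/2}\le w_1|y_1|^{3/2}+\frac3r\big(\mathbb AB^2\cdot\mathbb A[y^-+\beta|B|]\big)^{1/2}\to0 .$$
The sequence $\tilde y_k=y_k+\eta w_k^{-2/3}$ is nonnegative and satisfies
$$\tilde y_{k+1}-(1-\beta)\tilde y_k\le\beta B_k+\beta\eta w_k^{-2/3}.\tag{18}$$

*Step 2: summation by parts.* Fix a small $\delta>0$. Put $Q_k=N_k/w_k+\delta$ and $\varphi_k=w_k/Q_k\le w_k/\delta$. Since $w_kQ_k$ is nondecreasing,
$$\varphi_{k-1}\ge r^2\varphi_k\ge(1-\beta)\varphi_k .$$
Multiply (18) by $\varphi_k$ and sum. Every $\tilde y_k$ with $k\ge2$ has a nonnegative coefficient on the left, so the left side is at least $-\varphi_1\tilde y_1$. Using $\beta\sum_kw_k^{1/3}\le6$, we obtain
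$$2\sum_k\pi_k\frac{B_k}{Q_k}\ge-\frac{w_1|y_1|+7\eta}\delta .$$
Thus $\liminf\mathbb A[B/Q]\ge0$.

*Step 3: returning to $R_k$.* By (8), $|R_k+\delta-Q_k|\le\beta R_k+\gamma/w_k$. For each $\epsilon>0$, the indices with $w_k\le\epsilon$ have total weight at most $\epsilon$. Both $1/Q_k$ and $1/(R_k+\delta)$ lie in $(0,1/\delta]$, so their difference tends to zero in $\mathbb A$-mean square. Cauchy–Schwarz now gives $\liminf\mathbb A[B/(R+\delta)]\ge0$.

Finally, the arithmetic–geometric mean inequality gives
$$\langle\mu,s_k\rangle+R_k-\frac{B_k}{R_k+\delta}=\frac{\rho^2+\delta\langle\mu,s_k\rangle}{R_k+\delta}+R_k\ge2\sqrt{\rho^2-\delta\|\mu\|_*}-\delta .$$
Average, let $T\to\infty$, and then let $\delta\to0$. **Q.E.D.**

### D.3 Proof of Theorem 3.2

*The radius.* Use (16) with $\nu=\mu$, followed by (17) and Lemma D.1:
$$\mathbb A\langle v,s-p\rangle\le\mathbb A[\rho-\langle\mu,s\rangle]+o(1)\le\mathbb A[R-\rho]+o(1).$$
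Substitution in (10) completes a square:
$$\mathbb EV_{T+1}+\mathbb A\big[\Delta/\lambda+(R-\rho)^2\big]\to0.\tag{19}$$
With (8), this proves the claims about $R_{T+1}$ and the objective gap.

*The iterate.* Unrolling (9) gives
$$0\le\mathbb E\sum_k\pi_k'\big(\rho-z_k+\langle v_k,s_k-p\rangle\big)+o(1).$$
Since $N_k\ge0$, we have $z_k\ge R_k-\gamma/w_{k-1}$. Also $\sum_k\pi_k'/w_{k-1}\le2$. Hence (19) implies
$$\liminf\mathbb E\sum_k\pi_k'\langle v_k,s_k-p\rangle\ge0 .$$
Next, $x_{T+1}=(1-\beta)^Tx_1+\sum_k\pi_k'R_ks_k$. By (19), the difference $\sum_k\pi_k's_k-x_{T+1}/\rho$ tends to zero in $L^1$.

Sum (16) with the weights $\pi_k'$ for each $\nu$ in a finite set $\mathcal V$. These inequalities hold simultaneously, and their errors vanish in $L^1$. Therefore
$$\limsup\mathbb E\max_{\nu\in\mathcal V}\big\{\langle\nu,x_{T+1}/\rho\rangle-\Phi(\nu)\big\}\le\Omega(p).$$
The outputs are bounded in $L^2$, so they are tight and uniformly integrable. Any subsequential limit in law $X$ lies in $S$ by Lemma B.2(b). Let $\mathcal V$ increase from $\{0\}$ to a countable dense set. Monotone convergence gives $\mathbb E\,\Omega(X/\rho)\le\Omega(p)$.

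On $S$ we have $\Omega(x/\rho)\ge\Omega(p)$, with equality exactly on $S_\star$. Thus $X\in S_\star$ almost surely, and uniform integrability finishes the proof. **Q.E.D.**

## E Proofs for Non-Negligible Momentum Lag

### E.1 Proof of Theorem 4.1

Take $\rho=D$ and a nearest minimizer $u$. By (10), (13) and Lemma B.2,
$$\bar R^2\le D^2+4D(\tau+\bar R).$$
Since $\tau\le D$, it follows that $\Lambda\le\bar R\le5D$.

Fix $M\in(0,1]$ and put $\omega=1-(1-\alpha)^\ell$. Splitting the momentum at time $k'$ gives
$$\hat m_k=(1-\omega)\hat m_{k'}+\omega v_k+\xi_k'+b_k',\qquad\|b_k'\|_*\le\omega d_k' .$$
Let $J(m)=\|m\|_*+\langle m,p\rangle\ge0$. Optimality and feasibility of $s_k$ give, respectively,
$$\langle\hat m_k,s_k-p\rangle\le-J(\hat m_k)+2\|\iota_k\|_*,\qquad\langle\hat m_{k'},s_k-p\rangle\ge-J(\hat m_{k'}).$$
Consequently,
$$\omega\langle v_k,s_k-p\rangle\le(1-\omega)J(\hat m_{k'})-J(\hat m_k)+2\|\iota_k\|_*+2\|\xi_k'\|_*+2\omega d_k' .$$
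For large $T$ we have $(1-\omega)r^{-\ell}\le1$. By (7), the two $J$ terms together have average at most $r^TJ(v_0)=o(1)$. Lemma B.2(c) then yields
$$\limsup\mathbb A\langle v,s-p\rangle\le2\tau\frac{\sqrt{1-e^{-2M}}}{1-e^{-M}}+2M\Lambda\le\frac{4\tau}{\sqrt M}+10MD .$$
Choose $M=(\tau/D)^{2/3}$, or let $M\to0$ if $\tau=0$. The bound becomes $14D^{1/3}\tau^{2/3}$.

Every $x$ satisfies $\|x\|^2-D^2\ge(\|x\|-D)^2-2D\operatorname{dist}(x,S)$. Thus (11) and Lemma B.2(b) imply
$$\mathbb A[R^2-D^2]\ge\tfrac12\mathbb E(\|x_{T+1}\|-D)^2-o(1).$$
Substituting both estimates in (10) gives
$$\limsup\mathbb E\big[V_{T+1}+\tfrac12(\|x_{T+1}\|-D)^2\big]\le28D^{4/3}\tau^{2/3}.$$
Together with (8), this proves the stated bound. If $\tau=0$, every limit in law of $x_{T+1}$ lies in $S$ and has norm $D$. Uniform integrability gives the last claim. **Q.E.D.**

### E.2 Proof of Theorem 4.3

Fix a large $t$. Constants $C$ below do not depend on $t$, and $o(1)$ refers to $T\to\infty$ with $t$ fixed. Take
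$$u=u_H,\qquad\rho=t^{1/3},\qquad M=2\log t,\qquad\eta=t^{5/9}.$$

*Step 1: size of the radius.* We have $\tau\le Ct$ and $\Omega(p)=t\Omega_0(u/\rho)\le Ct^{1/3}$. Inequality (10), together with (16) at $\nu=0$, gives
$$\limsup\big(\mathbb EV_{T+1}+\mathbb AR^2\big)\le Ct^{1/3}(t^{1/3}+M\bar R).$$
Hence $\Lambda$, $\bar R$ and $\limsup\mathbb E[z_{T+1}]_+$ are at most $CMt^{1/3}$. It follows that $\limsup[\![Y^0]\!]\le CM^2t^{1/3}$.

By Lemma C.3, $N_{T+1}\le[z_{T+1}]_++\gamma$ and $w_kR_k\le(N_{T+1}+\gamma)/r$. Therefore
$$\mathbb A\Phi(v)+\mathbb E\max_{k\le T}w_kR_k\le CM^2t^{1/3}+o(1).\tag{20}$$
In (15), apply Chebyshev's inequality to $d_k'+\|b_k\|_*$ and Markov's inequality to the remaining terms. This gives
$$\mathbb A\mathbf 1\{\|h\|_*>\eta\}\le C(M\bar R/\eta)^2+Ce^{-M}\tau/\eta+o(1)\le CM^4t^{-4/9}+o(1).\tag{21}$$

*Step 2: a Lipschitz majorant for the LMO.* Fix finitely many vectors $q_j$ such that $\operatorname{conv}\{\pm q_j\}$ contains the dual ball of radius 2. For $\|a\|_*\le1$, define
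$$\phi_a(y)=\frac1\eta\Big[\|y-\eta a\|_*-\|y\|_*+\sum_j\big(\|y+\eta q_j\|_*+\|y-\eta q_j\|_*-2\|y\|_*\big)\Big].$$
This function is $C/\eta$-Lipschitz and takes values in $[-1,C]$. We claim that every LMO output $s$ at $y+h$ satisfies
$$\langle a,s\rangle\le\phi_a(y)+2\cdot\mathbf 1\{\|h\|_*>\eta\}.\tag{22}$$
Only the case $\|h\|_*\le\eta$ needs proof. The function $\Gamma(\nu)=\|y+\nu\|_*-\|y\|_*+\langle\nu,s(y)\rangle$ is convex and nonnegative. Optimality of $s$ gives
$$\eta\langle a,s\rangle\le\|y+h-\eta a\|_*-\|y+h\|_*\le\Gamma(h-\eta a)+\eta\langle a,s(y)\rangle .$$
The last term is at most $\|y-\eta a\|_*-\|y\|_*$. By convexity, $\Gamma(h-\eta a)\le\sum_j(\Gamma(\eta q_j)+\Gamma(-\eta q_j))$, which is the sum in $\phi_a$. This proves (22).

Recall that $\Phi(\nu)=t\Phi_0(\nu/t)$. By Appendix D.1, $\Phi_0$ has bounded derivatives, $\nabla\Phi_0(\nu)=H\nu+O(|\nu|^2)$, and $\min\{|\nu|^2,1\}\le C\Phi_0(\nu)$. Whenever $\langle a,Hv\rangle\ge0$, Taylor expansion therefore gives
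$$\mathbb E_Z\phi_a(v+Z)\le-\langle a,\nabla\Phi_0(v/t)\rangle+C\eta/t\le C(\Phi(v)+\eta)/t.\tag{23}$$

*Step 3: a Euclidean potential.* Let $P(x)=c_0\big(\sqrt{1+|x-u|_H^2}-1\big)$, with $c_0>0$ chosen so that $\|\nabla P\|_*\le1$. This function is convex with bounded Hessian. Put $a_k=\nabla P(x_k)$. Since $a_k$ is a positive multiple of $H^{-1}(x_k-u)$, star-convexity gives $\langle a_k,Hv_k\rangle\ge0$.

Apply (22) and (23) to the decomposition (15), and use Lemma C.1. We obtain
$$\langle a_{k'},s_k\rangle\le\widetilde Y_k+X_k.$$
Here $\widetilde Y_k$ is $\phi_{a_{k'}}(v_{k'}+\xi_k')$ minus its conditional mean given $\mathcal G_k$, so it is bounded, and
$$X_k=C\Big(\frac{\Phi(v_{k'})+\eta}t+\frac{W_k}\eta+\mathbf 1\{\|h_k\|_*>\eta\}\Big)\ge0 .$$
By (7), (20), (21) and Lemma C.1, $\mathbb AX\le CM^4t^{-4/9}+o(1)$.

Convexity gives $\langle a_k,x_k-u\rangle\ge P(x_k)$. Since $u$ is the $|\cdot|_H$-projection of the origin onto $S$, we have $\langle H^{-1}u,x-u\rangle\ge0$ on $S$. Hence $\langle a_k,u\rangle\ge-C\operatorname{dist}(x_k,S)$, and
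$$P(x_{k+1})\le(1-\beta)P(x_k)+\beta R_k\langle a_k,s_k\rangle+C\beta\operatorname{dist}(x_k,S)+C\beta^2U_k .$$
Moreover, $\mathbb A\|x_k-x_{k'}\|^2=O(\ell^2\beta^2)\to0$, so $\mathbb A[R_k\|a_k-a_{k'}\|_*]\to0$. Unrolling the recursion and using Lemma B.2 gives
$$P(x_{T+1})\le\sum_k\pi_k'R_k\widetilde Y_k+\sum_k\pi_k'R_kX_k+o_{L^1}(1).\tag{24}$$

*Step 4: the two sums.* The recursion for $z$ gives
$$z_k-r^\ell z_{k'}=-\frac\beta2\sum_{i=k'}^{k-1}r^{k-1-i}\langle v_i+\zeta_i/\lambda,s_i\rangle .$$
Since $\mathbb A\|v\|_*^2=O(1/\lambda)$, the absolute value of this expression has $\mathbb A$-average
$$O\big(\ell\beta\lambda^{-1/2}+\beta\sqrt\ell/\lambda\big)=o(1).$$
By (8), $\mathbb A|R_k-R_{k'}|\to0$. We may thus replace $R_k$ by $R_{k'}$ in the first sum of (24). That sum then tends to zero in $L^1$ by (14).

Because $\pi_k'\le2\pi_kw_k$, the second sum is at most $2(\max_kw_kR_k)\sum_k\pi_kX_k$. Take square roots in (24), and apply Cauchy–Schwarz and (20):
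$$\limsup\mathbb E\sqrt{P(x_{T+1})}\le C\big(M^2t^{1/3}\cdot M^4t^{-4/9}\big)^{1/2}=CM^3t^{-1/18}.$$
Since $\min\{1,\|x-u\|\}\le C\sqrt{P(x)}$, the theorem follows. **Q.E.D.**
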